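\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist{nolistsep,leftmargin=*}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tm}{t_{\rm mix}}
\newcommand{\nn}{{\boldsymbol n}}
\newcommand{\kk}{{\boldsymbol k}}
\newcommand{\bphi}{{\boldsymbol\phi}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Spectrum and Mixing Time of Correlated Reflected Brownian Motions\\ with Applications to Random Walks and Portfolio Dynamics}
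\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekstr\"om, Garoni, Jozefiak and Perla diagonalized the generator of the $\tau_{\epsilon,\phi}$ algebra for $\epsilon\phi=1$ and deduced the convergence rate of a portfolio of independent Brownian assets reflected in $[0,1]$. We study this model, with constant drifts $\mu_r$ and variances $\sigma_r^2>0$, without assuming independence. Our main result determines the total variation mixing time up to universal constants, for every number of assets and every correlation matrix. It is of order $\max_r(|\mu_r|+\sigma_r^2)^{-1}+\E\max_r Z_r^2/\lambda_r$, where $\lambda_r$ is the spectral gap of asset $r$ and the $Z_r$ are standard Gaussians with the correlations of the shocks. We also find the best possible leading constants in the lower and upper bounds. For nonsingular correlation matrices, we show that the spectrum of the process is real, that it consists of shifted Dirichlet spectra of the coordinate cubes, and that the gap does not depend on the correlations. The matrix version of this fact extends the case $\epsilon\phi=1$ to arbitrary banded multilevel symbols.
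\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $d$ correlated Brownian motions
\[ Y_r(t)=\mu_rt+\sigma_r\langle u_r,B(t)\rangle,\qquad r=1,\ldots,d, \]
where $\mu_r\in\R$, $\sigma_r>0$, $B$ is a standard Brownian motion in $\R^k$, and $u_1,\ldots,u_d$ are unit vectors. The correlation matrix $R=[\langle u_r,u_l\rangle]$ is arbitrary and may be singular. For $x\in[0,1]^d$, let $X^x_r$ be the path $x_r+Y_r$ reflected at $0$ and $1$ in the sense of Skorokhod. The Markov process $X^x=(X_1^x,\ldots,X_d^x)$ has a unique steady state $\mathsf p$, and its mixing time is
\[ \tm(\alpha)=\inf\{t:\Delta(t)\le\alpha\},\qquad\Delta(t)=\sup_x\|\P(X^x(t)\in\cdot\,)-\mathsf p\|_{\rm TV}. \]

For $R=I$, this is the portfolio model of Ekstr\"om, Garoni, Jozefiak and Perla \cite{EGJP}. They were motivated by the question of how long a wealth distribution takes to reach its steady state, which had mostly been studied in one dimension \cite{GLLM}. After discretization, each asset is governed by the tridiagonal matrix $T_{n,\epsilon,\phi}$, with unit off-diagonal entries and diagonal $(\epsilon,0,\ldots,0,\phi)$, in the case $\epsilon\phi=1$. The authors of \cite{EGJP} diagonalize this matrix and pass to $d$ assets by tensor products. In the continuum limit, their convergence rate is $\min_r\lambda_r$, where
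\[ \lambda_r=\frac{\mu_r^2}{2\sigma_r^2}+\frac{\pi^2\sigma_r^2}{2}. \]
Mixing times of such product processes are also well understood \cite{BLY}.

Real assets are correlated. The tensor structure is then lost, the process is in general not reversible, and the steady state is no longer a product. For reflected Brownian motion in an orthant, with more general reflection directions, upper bounds on convergence times with explicit dependence on $d$ were obtained in \cite{BB,BC}; see also \cite{BBr}. We are not aware of an earlier estimate that is sharp for all correlation matrices.

We prove such an estimate for the cube. Let $g$ be a standard Gaussian vector in $\R^k$, let $Z_r=\langle u_r,g\rangle$, and set
\begin{equation}\label{Theta}
t_*=\max_r\frac1{|\mu_r|+\sigma_r^2},\qquad
\Theta_-=\E\max_r\frac{Z_r^2}{\mu_r^2/\sigma_r^2+\pi^2\sigma_r^2},\qquad
\Theta_+=\E\max_r\frac{Z_r^2}{\mu_r^2/\sigma_r^2+\pi^2\sigma_r^2/6}.
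\end{equation}
Note that $\Theta_-=\E\max_rZ_r^2/(2\lambda_r)$ and $\Theta_-\le\Theta_+\le6\Theta_-$. Our main result is that, for all $\alpha,\epsilon\in(0,1)$,
\begin{equation}\label{main}
\frac{1-\epsilon}2\,\Theta_--C_{\alpha,\epsilon}\,t_*\le\tm(\alpha)\le(1+\epsilon)\,\Theta_++C_{\alpha,\epsilon}\,t_*,
\end{equation}
where $C_{\alpha,\epsilon}$ does not depend on $d$, $R$, the drifts or the variances. Both leading constants are optimal, and $\tm(1/4)$ is within a universal factor of $t_*+\Theta_-$. The closest analogues we know concern walks on graphs: cover times are determined by a Gaussian maximum \cite{DLP}, and mixing times of lamplighter chains are governed by cover times \cite{MP,PR}.

The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:basic} collects elementary properties of $X$ and of its coalescence time.
\item Section~\ref{sec:eig} describes the spectrum of a multilevel version of $T_{n,1/\phi,\phi}$ and, for nonsingular $R$, the spectrum of $X$ (Theorems~\ref{t:matrix} and~\ref{t:spec}). The spectral gap turns out to carry no information on the correlations.
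\item Section~\ref{sec:half} shows that mixing cannot occur much before half of the coalescence time (Theorem~\ref{t:half}). The argument needs no knowledge of $\mathsf p$.
\item Section~\ref{sec:gauss} contains auxiliary Gaussian estimates, based on the methods of \cite{Eldan,Neeman,Panchenko}.
\item Section~\ref{sec:mix} proves \eqref{main} and its optimality. The main result is Theorem~\ref{t:main}.
\item Section~\ref{sec:app} gives applications to lattice walks and portfolios, and Section~\ref{sec:conc} lists open questions.
\end{itemize}

\section{Basic Properties of the Process $\boldsymbol X$}\label{sec:basic}

From now on, $\epsilon$ denotes a small positive number, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that are universal unless stated otherwise. We write $\osc_tf=\max_{[0,t]}f-\min_{[0,t]}f$. Let $X_r^0,X_r^1$ be the $r$th coordinate started from $0$ and from $1$, and set
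\[ D_r(t)=X_r^1(t)-X_r^0(t),\qquad D(t)=(D_1(t),\ldots,D_d(t)),\qquad\tau=\inf\{t:D(t)=0\}. \]
We call $\tau$ the coalescence time.

\begin{theorem}\label{t:basic}
For all $r$, $x$ and $t>0$, we have the following.
\begin{enumerate}
\item $D_r(t)=(1-\osc_tY_r)^+$.
\item Let $J_r=\{y:0<y+Y_r(s)<1\text{ for all }s\le t\}$. Up to endpoints, $[0,X_r^x(t)]$ is the disjoint union of $[0,X_r^0(t)]$ and $(J_r\cap[0,x_r])+Y_r(t)$.
\item $\P(\osc_{8jt_*}Y_r<1)\le2^{-j}$ for $j=1,2,\ldots$
\item There is a unique steady state $\mathsf p$, and $\Delta(t)\le\P(\tau>t)$.
\item $\tm(1/4)\ge t_*/100$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. While $\osc_tY_r\le1$, the Skorokhod problems are solved by $X_r^0(t)=Y_r(t)-\min_{[0,t]}Y_r$ and $X_r^1(t)=1+Y_r(t)-\max_{[0,t]}Y_r$. By uniqueness, two solutions that meet stay together.

2. For the same reason, $x_r\mapsto X_r^x(t)$ is nondecreasing. It equals $x_r+Y_r(t)$ on the interval $J_r$, whose length $D_r(t)$ is the total increase of this map.

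3. Let $h=8t_*$. Either $|\mu_r|h\ge4$ or $\sigma_r^2h\ge4$. In both cases, an increment of $Y_r$ over time $h$ lies in $(-1,1)$ with probability at most $1/2$.

4. By items 1 and 3, $\tau$ is finite, and all trajectories agree after time $\tau$. Coupling from the past \cite{PW} gives a steady state. Comparing $X^x$ with a stationary trajectory gives the inequality and uniqueness.

5. Let $r$ attain $t_*$ and let $t=t_*/100$. By Doob's inequality, $\max_{[0,t]}|Y_r|<1/4$ with probability at least $1-0.01/0.24^2>0.8$. On this event, $X_r^0(t)<1/2<X_r^1(t)$. Hence $2\Delta(t)>0.6$. Finally, $\Delta$ is nonincreasing.
\end{proof}

For a nonempty set $I$ of indices, its Gaussian width is $w(I)=\E\max_{r\in I}Z_r$, and we write $w=w(\{1,\ldots,d\})$. We denote by $\gamma$ the standard Gaussian measure and by $\Phi$ the standard normal distribution function. We use the Sudakov--Fernique comparison, Sudakov's minoration and the following standard facts \cite{LT,Lif}.
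\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. Each of its tails beyond distance $a$ from the mean, or from the median, has probability at most $\e^{-a^2/2}$. The same holds on Wiener space for the Cameron--Martin norm.
\item $w(I_1\cup\cdots\cup I_N)\le\max_jw(I_j)+\sqrt{2\log N}$.
\item For every Borel set $K=-K$,
\begin{equation}\label{shift}
\gamma(K+h)\ge\e^{-|h|^2/2}\gamma(K).
\end{equation}
\end{itemize}

\section{Eigenvalues of Multilevel Tau Matrices and of the Process $\boldsymbol X$}\label{sec:eig}

The mechanism of this section is that differences turn reflection into absorption. This is Siegmund's duality \cite{Siegmund}, whose multidimensional form appears in \cite{BS}. A similar splitting of the spectrum is known for anti-reflective matrices with symmetric symbols \cite{ADS}.

Let $n\ge2$ and $\phi\ne0$. Extend $v\in\mathbb C^n$ to a sequence $\tilde v$ on $\mathbb Z$ by requiring $\tilde v_{i+1}=\phi\tilde v_i$ for $i\le0$ and for $i\ge n$. Define $E_{n,\phi}^{(j)}v=[\tilde v_{i+j}]_{i=1}^n$, so that $E_{n,\phi}^{(1)}+E_{n,\phi}^{(-1)}=T_{n,1/\phi,\phi}$. Given $n_r\ge2$, $\phi_r\ne0$ and a Laurent polynomial $a(z)=\sum_\kk a_\kk z^\kk$ in $d$ variables, set
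\[ \mathcal T_{\nn,\bphi}(a)=\sum_\kk a_\kk\bigotimes_{r=1}^dE_{n_r,\phi_r}^{(k_r)}. \]
For $S\subseteq\{1,\ldots,d\}$, let $a_S$ be obtained from $a$ by setting $z_r=\phi_r$ for all $r\notin S$. Let $T_S=[(a_S)_{\boldsymbol j-\boldsymbol i}]$ be the multilevel Toeplitz matrix with symbol $a_S$ and level sizes $n_r-1$, $r\in S$. In particular, $T_\emptyset$ is the scalar $a(\bphi)$.

\begin{theorem}\label{t:matrix}
We have $\det(\lambda I-\mathcal T_{\nn,\bphi}(a))=\prod_S\det(\lambda I-T_S)$.
\end{theorem}
\begin{proof}
Define $\nabla:\mathbb C^n\to\mathbb C^{n-1}$ by $(\nabla v)_i=v_{i+1}-\phi v_i$. The corresponding differences of $\tilde v$ vanish outside $1,\ldots,n-1$. Hence $\nabla E_{n,\phi}^{(j)}=T_{n-1}(z^j)\nabla$, where $T_{n-1}(z^j)$ is the Toeplitz matrix with symbol $z^j$. The map $\nabla$ is onto, and its kernel is spanned by $[\phi^i]_{i=1}^n$, an eigenvector of $E_{n,\phi}^{(j)}$ with eigenvalue $\phi^j$. Thus a single change of basis makes every $E_{n,\phi}^{(j)}$ block triangular, with diagonal blocks $\phi^j$ and $T_{n-1}(z^j)$. The tensor product of these changes of basis makes $\mathcal T_{\nn,\bphi}(a)$ block triangular, with diagonal blocks $T_S$.
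\end{proof}

Now let $\Sigma=[\sigma_r\sigma_lR_{rl}]$ be nonsingular, and let a subscript $S$ denote restriction to the coordinates in $S$. For $S\ne\emptyset$, let $\lambda_{S,1}\le\lambda_{S,2}\le\cdots$ be the Dirichlet eigenvalues on $(0,1)^S$ of the self-adjoint operator
\begin{equation}\label{dir}
-\tfrac12\operatorname{div}(\Sigma_S\nabla\,\cdot\,)+\tfrac12\mu_S^\top\Sigma_S^{-1}\mu_S.
\end{equation}

\begin{theorem}\label{t:spec}
Suppose that $R$ is nonsingular. Let $t>0$ and $P_tf(x)=\E f(X^x(t))$.
\begin{enumerate}
\item $P_t$ is compact on $C([0,1]^d)$. Its nonzero eigenvalues, with algebraic multiplicities, are $1$ and $\e^{-t\lambda_{S,j}}$ for $S\ne\emptyset$ and $j\ge1$. In particular, they are real.
\item The spectral gap $\min_S\lambda_{S,1}$ equals $\min_r\lambda_r$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. For $f\in L^2((0,1)^S)$, let $\mathcal J_Sf(x)$ be the integral of $f$ over $\prod_{r\in S}[0,x_r]$; the range of $\mathcal J_\emptyset$ consists of the constants. The sum $\mathcal H$ of the ranges is direct, since the component $f$ is recovered by setting the variables outside $S$ to zero and differentiating once in each of the others. We give $\mathcal H$ the norm of $\bigoplus_SL^2((0,1)^S)$. It contains the polynomials, so it embeds densely and continuously in $C([0,1]^d)$.

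By item~2 of Theorem~\ref{t:basic}, $P_t\mathcal J_Sf=\sum_{U\subseteq S}\mathcal J_UK_t^{U,S}f$, where
\[ K_t^{U,S}f(y)=\E\Bigl[\mathbf 1_{\{y_r\in J_r\ \forall r\in U\}}\int_{\prod_{r\in S\setminus U}[0,X_r^0(t)]}f(y+Y_U(t),z)\,\dd z\Bigr]. \]
Since $Y_U(t)$ has a bounded density, each $K_t^{U,S}$ has a bounded kernel. Hence $P_t$ is compact and block triangular on $\mathcal H$, and its nonzero eigenvalues are those of the diagonal blocks, with multiplicities added. The block $K_t^{S,S}$ is the semigroup of $Y_S$ killed on leaving $(0,1)^S$. Conjugation by $\exp\langle\Sigma_S^{-1}\mu_S,y\rangle$ turns its generator into minus the operator \eqref{dir}. This proves the eigenvalue statement on $\mathcal H$.

To pass to $C([0,1]^d)$, fix $x,x'$. Run a second process from $x'$, giving its $r$th coordinate the extra drift $(x_r-x'_r)/t$ until it meets $X_r^x$. Reflection only reduces the distance between the two, so all coordinates meet by time $t$. Girsanov's theorem and Pinsker's inequality give $|P_tf(x)-P_tf(x')|\le C_{t,\Sigma}\|f\|_\infty|x-x'|$. So $P_t$ is compact on $C([0,1]^d)$. Its Riesz projections at nonzero points have finite rank and extend those on the dense subspace $\mathcal H$. They therefore have the same ranges.

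2. For $r\in S$, we have $\int K_t^{S,S}1=\E\prod_{l\in S}D_l(t)\le\E D_r(t)=\int K_t^{\{r\},\{r\}}1$. First Dirichlet eigenfunctions are positive, so the two sides decay at the exact exponential rates $\lambda_{S,1}$ and $\lambda_{\{r\},1}=\lambda_r$. Hence $\lambda_{S,1}\ge\lambda_r$.
\end{proof}

\section{Mixing Time and Coalescence Time}\label{sec:half}

Coalescence implies mixing, and in this section we prove a converse. The difficulty is that the final state does not reveal which coordinates have failed to coalesce, and common shocks can hide their effect. We start from a random vertex of the cube, so that the common shocks cancel in a signed sum. The weights of this sum are then chosen by a variational argument.

\begin{lemma}\label{l:test}
For all $t,a>0$ and all $\omega\in\R^d$ with $|\omega|\le1$,
\[ \P(\langle\omega,D(t)\rangle>2a)\le\Delta(t)+2\e^{-a^2/2}. \]
\end{lemma}
\begin{proof}
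Let $\xi$ be uniform on $\{-1,1\}^d$ and independent of $B$. Set $x_r=(1+\xi_r)/2$ and
\[ H_\xi=\Bigl\{y\in[0,1]^d:\sum_r\omega_r\xi_r(2y_r-1)>a\Bigr\}. \]
Hoeffding's inequality for each fixed $y$ gives $\E\,\mathsf p(H_\xi)\le\e^{-a^2/2}$. Hence $\P(X^x(t)\in H_\xi)\le\Delta(t)+\e^{-a^2/2}$. On the other hand,
\[ \sum_r\omega_r\xi_r(2X_r^x(t)-1)=\langle\omega,D(t)\rangle+\sum_r\omega_r\xi_r\bigl(X_r^0(t)+X_r^1(t)-1\bigr). \]
By Hoeffding's inequality given $B$, the last sum is below $-a$ with probability at most $\e^{-a^2/2}$.
\end{proof}

The next lemma is an elementary form of Nikishin's factorization theorem \cite{Nikishin}. Factorization was used for a related purpose in Shamov's study of random Gaussian shifts \cite{Shamov}.

\begin{lemma}\label{l:fact}
Let $D$ be a random vector in $[0,1]^d$ and let $b>0$. There is $\omega$ with $|\omega|\le1$ such that $\bigl|\E[D\,\mathbf 1_{\{\langle\omega,D\rangle\le b\}}]\bigr|\le b$.
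\end{lemma}
\begin{proof}
Let $\omega$ minimize $\E\,\e^{-\langle\omega,D\rangle/b}$ over the nonnegative vectors of the unit ball, and put $m=\E[D\,\e^{-\langle\omega,D\rangle/b}]\ge0$. Optimality gives $\langle m,\omega'\rangle\le\langle m,\omega\rangle$ for every admissible $\omega'$. Hence $|m|\le\langle m,\omega\rangle\le\max_{y\ge0}y\e^{-y/b}=b/\e$. Finally, $0\le\E[D\,\mathbf 1_{\{\langle\omega,D\rangle\le b\}}]\le\e m$ componentwise.
\end{proof}

For $\ell\in(0,1)$, let $\mathcal S_\ell(t)$ be the event that $\osc_tY_r\le\ell$ for some $r$. This event decreases with $t$.

\begin{theorem}\label{t:half}
For all $\alpha,\ell\in(0,1)$ there is $C_{\alpha,\ell}$ such that
\[ \Delta(t)\le\alpha\quad\Longrightarrow\quad\P\bigl(\mathcal S_\ell(2t+C_{\alpha,\ell}\,t_*)\bigr)\le1-\frac{(1-\alpha)^2}8. \]
\end{theorem}
\begin{proof}
Choose $a$ with $2\e^{-a^2/2}=(1-\alpha)/2$, and apply Lemma~\ref{l:fact} to $D=D(t)$ with $b=2a$. By Lemma~\ref{l:test}, the event $E=\{\langle\omega,D\rangle\le2a\}$ has probability at least $(1-\alpha)/2$. Let $(D',E')$ be the independent copy of $(D,E)$ built from the increments of $B$ on $[t,2t]$.

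Let $N$ count the indices with $\osc_{2t}Y_r\le\ell$. Each of them has $D_r,D'_r\ge1-\ell$, so
\[ (1-\ell)^2\,\E[N\mathbf 1_{E\cap E'}]\le\E[\langle D,D'\rangle\mathbf 1_{E\cap E'}]=\bigl|\E[D\mathbf 1_E]\bigr|^2\le4a^2. \]
Apply item~3 of Theorem~\ref{t:basic} to the increments after time $2t$. A union bound gives
\[ \P\bigl(\mathcal S_\ell(2t+8jt_*)\cap E\cap E'\bigr)\le2^{-j}\frac{4a^2}{(1-\ell)^2}\le\frac{(1-\alpha)^2}8 \]
for some $j$ depending only on $\alpha,\ell$. The result follows from $\P(E\cap E')\ge(1-\alpha)^2/4$.
\end{proof}

\section{Hitting Probabilities for Correlated Gaussian Vectors}\label{sec:gauss}

Let $G$ be an $m\times k$ matrix with independent standard Gaussian entries, and let $A_1,\ldots,A_d\subseteq\R^m$ be closed. To apply Theorem~\ref{t:half}, we need conditions under which $Gu_r\in A_r$ for some $r$. If all $R_{rl}\ge0$, Neeman's inequality \cite{Neeman} says that parallel half-spaces are the worst case, and this would suffice. The lemmas below cover what we need for correlations of either sign. They combine Neeman's computation with the martingale method of Eldan \cite{Eldan} and with Talagrand's positivity principle. No constant depends on $m$, $k$ or $d$.

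We may assume $0<\gamma(A_r)<1$. Let $G(t)$ be a matrix Brownian motion with $G(1)=G$, and define for $t<1$
\[ M_r(t)=\P(Gu_r\in A_r\mid G(t))=\gamma\Bigl(\frac{A_r-G(t)u_r}{\sqrt{1-t}}\Bigr),\qquad y_r(t)=\Phi^{-1}(M_r(t)). \]
Among sets of given measure, half-spaces maximize $|\int_Az\,\dd\gamma|$. This quantity is therefore at most $\Phi'(\Phi^{-1}(\gamma(A)))$, and It\^o's formula gives adapted vectors $v_r(t)\in\R^m$ with $|v_r|\le1$ such that
\begin{equation}\label{ito}
\dd y_r=\frac{\langle v_r,\dd G\,u_r\rangle}{\sqrt{1-t}}+\frac{|v_r|^2y_r}{2(1-t)}\,\dd t,\qquad\dd[y_r,y_l]=\frac{R_{rl}\langle v_r,v_l\rangle}{1-t}\,\dd t.
\end{equation}
If $q\ge0$ and $\gamma(A_r)\ge\e^{-q^2/2}$, then $y_r(0)\ge-q$. Below, subscripts on $H$ and $F$ denote partial derivatives, and $x^-=\max(-x,0)$.

\begin{lemma}\label{l:crude}
There is $c_0\in(0,1)$ such that, if $w\ge1/c_0$ and $\gamma(A_r)\ge\e^{-c_0w^2}$ for all $r$, then $\P(Gu_r\notin A_r\text{ for all }r)\le\e^{-c_0w^2}$.
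\end{lemma}
\begin{proof}
The matrix $R'_{rl}=(1+R_{rl}^2)/2$ is a correlation matrix with $R'_{rl}\ge|R_{rl}|$. Let $Z'\sim N(0,R')$ be independent of $G(\cdot)$. Let $H(x)=\prod_r\chi(x_r)$, where $\chi$ is smooth and nonincreasing, $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Put $x=y(t)+Z'$. By \eqref{ito} and Gaussian integration by parts, the drift of $\E_{Z'}H(x)$ is
\[ \frac1{2(1-t)}\,\E_{Z'}\Bigl[\sum_r|v_r|^2x_rH_r+\sum_{r\ne l}\Bigl(R_{rl}\langle v_r,v_l\rangle-R'_{rl}\frac{|v_r|^2+|v_l|^2}2\Bigr)H_{rl}\Bigr]. \]
This is nonpositive, because $x_rH_r\le0$ and $H_{rl}\ge0$ for $r\ne l$. So $\E_{Z'}H(x)$ is a bounded supermartingale. On the event that all the sets are missed, it tends to $1$ as $t\to1$, since every $M_r(t)$ tends to $0$. Hence
\begin{equation}\label{miss}
\P(Gu_r\notin A_r\text{ for all }r)\le\P\bigl(\max_rZ'_r<\sqrt{2c_0}\,w+1\bigr).
\end{equation}

Let $w'=\E\max_rZ'_r$. Choose a maximal set of indices with pairwise $|R_{rl}|\le1/\sqrt2$, and let $N$ be its size. Since $\E(Z'_r-Z'_l)^2=1-R_{rl}^2$, Sudakov's minoration gives $\sqrt{\log N}\le Cw'$. Every $u_r$ is within angle $\pi/4$ of one of the chosen vectors or of its opposite. This splits the indices into at most $2N$ groups, with $R_{rl}\ge0$ inside each group. There $1-R_{rl}^2\ge\frac12\E(Z_r-Z_l)^2$, so each group has width at most $\sqrt2\,w'$. Thus $w\le C(w'+1)$. For small $c_0$, concentration in \eqref{miss} completes the proof.
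\end{proof}

We use the positivity principle in the form of \cite[Theorem~1]{Panchenko}. For every $\eta>0$ there is $V_\eta$ with the following property. For every $k$, there is a random function $\psi$ on the unit sphere of $\R^k$, which is a mixture of centered Gaussian fields with variances at most $V_\eta$, such that
\begin{equation}\label{pos}
\E\,\nu_\psi^{\otimes2}\{(z,z'):\langle z,z'\rangle\le-\eta\}\le\eta
\end{equation}
for every probability measure $\nu$ on the sphere. Here $\nu_\psi$ is the probability measure proportional to $\e^\psi\nu$.

\begin{lemma}\label{l:approx}
For every $\delta>0$ there is $C_\delta$ such that, if $\gamma(A_r)\ge\e^{-w^2/2}$ for all $r$, then $\E\min_r\dist(Gu_r,A_r)\le\delta w+C_\delta$.
\end{lemma}
\begin{proof}
It suffices to prove the bound $C\delta w+C_\delta$ for $\delta<1/2$.

\emph{Step 1: a smooth maximum.} Let $z_1,\ldots,z_N$ be a maximal $\delta$-separated subset of $\{u_r\}$. By Sudakov's minoration, $\log N\le Cw^2/\delta^2$. Partition the indices into nonempty cells $I_j$ with $|u_r-z_j|\le\delta$ for $r\in I_j$. Take $\beta=(1+w)/\delta^3$, $\beta'=\max(\beta,\log d)$, and $\psi$ as in \eqref{pos} with $\eta=\delta^4$. Define
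\[ f_j(x)=\frac1{\beta'}\log\sum_{r\in I_j}\e^{\beta'x_r},\qquad F(x)=\frac1\beta\,\E_\psi\log\sum_j\e^{\beta f_j(x)+\psi(z_j)}. \]
Jensen's inequality gives
\begin{equation}\label{Fmax}
\max_rx_r\le F(x)\le\max_rx_r+C\delta w+C_\delta.
\end{equation}
Differentiation gives $F_r\ge0$, $\sum_rF_r=1$ and, since $\beta'\ge\beta$, $F_{rl}\le0$ for $r\ne l$. For $i\ne j$ it also gives
\[ \sum_{r\in I_i,\,l\in I_j}|F_{rl}(x)|=\beta\,\E_\psi[\nu_\psi(z_i)\nu_\psi(z_j)],\qquad\text{where }\nu(z_j)\propto\e^{\beta f_j(x)}. \]
If $r\in I_i$, $l\in I_j$ and $R_{rl}<-3\delta$, then $\langle z_i,z_j\rangle<-\delta$. By \eqref{pos}, the sum of $|F_{rl}|$ over such pairs is at most $\beta\delta^4=\delta(1+w)$. All other pairs satisfy $R_{rl}^-\le3\delta(1-R_{rl})$. For fixed $Q\in\R^d$ and $x=Q+\sqrt{1-t}\,Z$, integration by parts and $\sum_lF_{rl}=0$ give
\[ \sqrt{1-t}\;\E_Z\sum_{r\ne l}(1-R_{rl})|F_{rl}(x)|=\E_Z\sum_rZ_rF_r(x)\le w. \]
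Therefore
\begin{equation}\label{neg}
\E_Z\sum_{r\ne l}R_{rl}^-|F_{rl}(x)|\le\delta(1+w)+\frac{3\delta w}{\sqrt{1-t}}.
\end{equation}

\emph{Step 2: interpolation.} Let $H=\chi\circ F$, where now $\chi$ is smooth and convex, $\chi=0$ on $[0,\infty)$, $\chi'=-1$ on $(-\infty,-1]$ and $\chi''\le2$. Then $s^--1\le\chi(s)\le s^-$. Take $Z$ independent of $G(\cdot)$ and set
\[ Q(t)=\sqrt{1-t}\,y(t),\qquad x=Q(t)+\sqrt{1-t}\,Z,\qquad\Xi(t)=\E_ZH(x)\ge0. \]
By \eqref{ito} and integration by parts, the martingale part of $\Xi$ has a bounded integrand, and its drift is
\[ -\E_Z\Bigl[\frac14\sum_{r\ne l}R_{rl}|v_r-v_l|^2H_{rl}+\sum_r\frac{1-|v_r|^2}{2(1-t)}\,x_rH_r\Bigr]. \]
If $H_r\ne0$, then $H_r<0$ and $x_r\le F(x)<0$. So the second sum is nonnegative. For $r\ne l$ we have $0\le H_{rl}\le|F_{rl}|+2F_rF_l$. Hence the drift is at most $2$ plus the right-hand side of \eqref{neg}. Since $\Xi(0)\le\E(w-\max_rZ_r)^+\le1$, we obtain $\E\,\Xi(t)\le7\delta w+4$ for all $t<1$.

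Let $\rho=\min_r\dist(Gu_r,A_r)$. If $\rho>0$, then $M_r(t)\le\gamma\{z:|z|\ge(\rho-o(1))/\sqrt{1-t}\}$ as $t\to1$, and so $\limsup_{t\to1}Q_r(t)\le-\rho$. By \eqref{Fmax}, $\liminf_{t\to1}\Xi(t)\ge\rho-C\delta w-C_\delta-1$. This also holds if $\rho=0$, and Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{l:hit}
Fix $\epsilon,\eta\in(0,1)$, and let $c_1=c_0/50$ and $\theta=\sqrt{1-\eta^2}$. Suppose that $A_r$ and $K_r=-K_r$ are compact sets with
\[ \gamma(A_r)\ge\e^{-(1-\epsilon)w^2/2},\qquad\gamma(K_r)\ge\e^{-c_1\epsilon w^2}. \]
Then $\P(Gu_r\in\theta A_r+\eta K_r\text{ for some }r)\to1$ as $w\to\infty$, uniformly in all other data.
\end{lemma}
\begin{proof}
Write $G=\theta G_1+\eta G_2$, with $G_1,G_2,g$ independent and standard Gaussian. Let $\rho=\eta\sqrt{c_1\epsilon}\,w\le\sqrt\epsilon\,w/4$ and $I=\{r:\dist(G_1u_r,A_r)\le\rho\}$. For large $w$, the sets $A_r\times[\sqrt\epsilon\,w/2,\infty)$ have measure at least $\e^{-w^2/2}$. Apply Lemma~\ref{l:approx} to these sets and to the matrix $G_1$ with the extra row $g^\top$. By Markov's inequality, with probability $1-o(1)$ some $r\in I$ has $Z_r\ge\sqrt\epsilon\,w/4$. Since $I$ is independent of $g$, concentration shows that $w(I)\ge\sqrt\epsilon\,w/5$ with probability $1-o(1)$.

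Condition on such a $G_1$. For $r\in I$, write $G_1u_r\in A_r+h_r$ with $|h_r|\le\rho$. Then $Gu_r\in\theta A_r+\eta K_r$ whenever $G_2u_r\in K_r-\theta h_r/\eta$. By \eqref{shift}, the last set has measure at least $\e^{-3c_1\epsilon w^2/2}\ge\e^{-c_0w(I)^2}$. Apply Lemma~\ref{l:crude} to $G_2$ and the index set $I$.
\end{proof}

\section{Asymptotics of the Mixing Time}\label{sec:mix}

Given $t>0$, we rescale $[0,t]$ to $[0,1]$. Let $\iota(s)=s$ and
\[ W_r(s)=\frac{\langle u_r,B(ts)\rangle}{\sqrt t},\qquad b_r=\frac{\mu_r\sqrt t}{\sigma_r},\qquad n_r=\sigma_r\sqrt t,\qquad q_r^2=b_r^2+\pi^2n_r^2,\qquad p_r^2=b_r^2+\frac{\pi^2n_r^2}6. \]
Then $Y_r(ts)=n_r(W_r+b_r\iota)(s)$, and \eqref{Theta} gives
\begin{equation}\label{scale}
\E\max_r\frac{Z_r^2}{q_r^2}=\frac{\Theta_-}t,\qquad\E\max_r\frac{Z_r^2}{p_r^2}=\frac{\Theta_+}t,\qquad\min(q_r^2,\,p_r^2,\,n_rp_r)\ge\frac t{2t_*}.
\end{equation}
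We identify $z\in\R^m$ with the polygonal path that starts at $0$ and has increments $z_i/\sqrt m$ on the grid of step $1/m$. Under this identification, $|z|=\|z'\|_{L^2}$, $\iota$ is a unit vector, and the interpolant of $W_r$ is $Gu_r$. We write $\|z\|_\infty$ for the supremum norm of the path.

\begin{theorem}\label{t:lower}
For every $\epsilon\in(0,1)$ there are $\ell<1$ and $C_\epsilon$, depending only on $\epsilon$, such that $\P(\mathcal S_\ell((1-\epsilon)\Theta_-))\ge1-\epsilon$ whenever $\Theta_-\ge C_\epsilon t_*$.
\end{theorem}
\begin{proof}
Let $t=(1-\epsilon)\Theta_-$, $\kappa=(1-\epsilon/2)^{-1/2}$ and $I_j=\{r:j<q_r\le j+1\}$. By \eqref{scale}, $I_j$ is empty for $j<j_0$, where $j_0\to\infty$ as $C_\epsilon\to\infty$. We have $\max_{I_j}|Z_r|\le w(I_j)+\zeta_j$ with $\E\zeta_j^2\le2$. If every nonempty $I_j$ had $w(I_j)<\kappa(j+1)$, we would get
\[ (1-\epsilon)^{-1/2}=\Bigl(\E\max_r\frac{Z_r^2}{q_r^2}\Bigr)^{1/2}\le\kappa\Bigl(1+\frac1{j_0}\Bigr)+\Bigl(\sum_{j\ge j_0}\frac2{j^2}\Bigr)^{1/2}, \]
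which is false for large $j_0$. So some $I=I_j$ satisfies $w(I)\ge j_0$ and $q_r^2\le(1-\epsilon/2)w(I)^2$ for all $r\in I$.

For small $\eta$, $\theta=\sqrt{1-\eta^2}$ and $r\in I$, set
\[ A_r=\Bigl\{z:\|z+b_r\iota/\theta\|_\infty\le\frac{1-2\sqrt\eta}{2n_r}\Bigr\},\qquad K_r=\Bigl\{z:\|z\|_\infty\le\frac1{2\sqrt\eta\,n_r}\Bigr\}. \]
For a standard Brownian motion $W$, optional stopping of $\e^{\pi^2s/(8a^2)}\cos(\pi W(s)/(2a))$ gives $\P(\|W\|_\infty\le a)\ge\e^{-\pi^2/(8a^2)}$. Together with \eqref{shift}, this yields
\[ \gamma(A_r)\ge\exp\Bigl(-\frac{q_r^2}{2(1-2\sqrt\eta)^2}\Bigr),\qquad\gamma(K_r)\ge\e^{-\eta q_r^2/2}. \]
If $\eta$ is small in terms of $\epsilon$, Lemma~\ref{l:hit} applies to the index set $I$, with $\epsilon/4$ in place of $\epsilon$. Let $\ell=1-\sqrt\eta$. With probability at least $1-\epsilon$, some $r$ has $n_r\|Gu_r+b_r\iota\|_\infty\le\ell/2$, that is, $|Y_r|\le\ell/2$ at all grid points. These events decrease as $m\to\infty$ along the powers of $2$, and their intersection is contained in $\mathcal S_\ell(t)$.
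\end{proof}

The upper bound uses two known results. The first is Gordon's min--max comparison \cite{Gordon}. Let $g'$ be a standard Gaussian vector in $\R^m$, independent of $Z$. For continuous functions $f_r$ on the unit sphere,
\[ \P\Bigl(\min_r\max_{|z|=1}\bigl[\langle z,Gu_r\rangle-f_r(z)\bigr]\le0\Bigr)\le2\,\P\Bigl(\min_r\max_{|z|=1}\bigl[\langle z,g'\rangle+Z_r-f_r(z)\bigr]\le0\Bigr). \]
Taking for $f_r$ the support function of a compact convex set $K_r$, we obtain
\begin{equation}\label{gordon}
\P(Gu_r\in K_r\text{ for some }r)\le2\,\P(\dist(g',K_r)\le|Z_r|\text{ for some }r).
\end{equation}

The second result concerns the taut string. The least energy $\int_0^Th'^2$ of a path with $h(0)=0$ that stays within $1/2$ of a standard Brownian motion $W$ is $(\pi^2/6+o(1))T$ in probability. The existence of the limit is due to Lifshits and Setterqvist \cite{LS}, and its value to Lifshits and Podchishchailov \cite{LP}. The condition $h(0)=0$ does not affect the limit: interpolating linearly on $[0,1]$ with a fixed admissible path changes $\|h'\|_{L^2}$ by an amount bounded independently of $T$. By Brownian scaling,
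\begin{equation}\label{taut}
\mathcal E(n):=\inf\{\|h'\|_{L^2(0,1)}:\osc_1(W-h)\le1/n\}\quad\text{satisfies}\quad\frac{\mathcal E(n)}n\to\frac\pi{\sqrt6}\quad\text{in probability}.
\end{equation}

\begin{theorem}\label{t:upper}
For all $\alpha,\epsilon\in(0,1)$ there is $C_{\alpha,\epsilon}$ such that $\P(\tau>(1+\epsilon)\Theta_++C_{\alpha,\epsilon}t_*)\le\alpha$.
\end{theorem}
\begin{proof}
Let $t=(1+\epsilon)\Theta_++C_{\alpha,\epsilon}t_*$. Apply \eqref{gordon} to $K_r=\{z:\osc_1(z+b_r\iota)\le1/n_r\}$, taking for $g'$ the interpolant of a Brownian motion $W$ independent of $Z$. Letting $m\to\infty$ and using the Arzel\`a--Ascoli theorem, we get
\begin{equation}\label{up}
\P(\tau>t)\le2\,\P\bigl(\text{there are }r,h\text{ with }\|h'\|_{L^2}\le|Z_r|\text{ and }\osc_1(W+b_r\iota-h)\le1/n_r\bigr).
\end{equation}
For such $r$ and $h$, put $f=h-b_r\iota$. Then $\|f'\|_{L^2}\ge\mathcal E(n_r)$ and $|f(1)-f(0)|\le|W(1)|+1/n_r$. Moreover,
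\begin{equation}\label{energy}
\|h'\|_{L^2}^2=b_r^2+\|f'\|_{L^2}^2+2b_r(f(1)-f(0)).
\end{equation}

Fix $\kappa<1$ with $\kappa^2>1/(1+\epsilon)$. The function $\mathcal E(n)$ is nondecreasing in $n$ and $1$-Lipschitz in $W$ for the Cameron--Martin norm. By \eqref{taut}, concentration about the median, and the Borel--Cantelli lemma along the integers,
\[ \zeta=\sup_{n>0}\bigl(\kappa\pi n/\sqrt6-\mathcal E(n)\bigr)^+<\infty\quad\text{almost surely}. \]
The law of $\zeta$ depends only on $\kappa$, and $(b_r^2+\mathcal E(n_r)^2)^{1/2}\ge\kappa p_r-\zeta$. By \eqref{energy}, the event in \eqref{up} implies that, for some $r$,
\[ \frac{Z_r^2}{p_r^2}\ge\Bigl[\Bigl(\kappa-\frac\zeta{p_r}\Bigr)^+\Bigr]^2-\frac{2|W(1)|}{p_r}-\frac2{n_rp_r}. \]
Let $C_{\alpha,\epsilon}\to\infty$. By \eqref{scale}, the minimum over $r$ of the right-hand side tends to $\kappa^2$ in probability, uniformly in all data. On the other hand, $\max_r|Z_r|/p_r$ has mean at most $(1+\epsilon)^{-1/2}<\kappa$ and variance at most $2t_*/t$. So the right-hand side of \eqref{up} tends to $0$ uniformly.
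\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $d\ge1$, $\mu_r\in\R$ and $\sigma_r>0$, and let $R$ be any correlation matrix.
\begin{enumerate}
\item For all $\alpha,\epsilon\in(0,1)$ there is a constant $C_{\alpha,\epsilon}$, depending only on $\alpha$ and $\epsilon$, such that
\[ \frac{1-\epsilon}2\,\Theta_--C_{\alpha,\epsilon}\,t_*\le\tm(\alpha)\le(1+\epsilon)\,\Theta_++C_{\alpha,\epsilon}\,t_*. \]
\item There are universal constants $c,C>0$ such that $c\,(t_*+\Theta_-)\le\tm(1/4)\le C\,(t_*+\Theta_-)$.
\item Both leading constants in item~1 are optimal. Namely, fix $\alpha,\mu,\sigma$ and take $\mu_r=\mu$, $\sigma_r=\sigma$ for all $r$. For $R=I$ and $d\to\infty$, we have $\tm(\alpha)/\Theta_-\to1/2$. Along a suitable sequence of singular correlation matrices, $\Theta_+\to\infty$ and $\tm(\alpha)/\Theta_+\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
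1. The upper bound follows from Theorem~\ref{t:upper} and $\Delta(t)\le\P(\tau>t)$. For the lower bound, we may assume $\epsilon<(1-\alpha)^2/8$. We may also assume $\Theta_-\ge C_\epsilon t_*$, since otherwise the bound is trivial. Take $\ell$ from Theorem~\ref{t:lower}. If $\Delta(t)\le\alpha$, then Theorems~\ref{t:half} and~\ref{t:lower} give
\[ \P\bigl(\mathcal S_\ell(2t+C_{\alpha,\ell}t_*)\bigr)<1-\epsilon\le\P\bigl(\mathcal S_\ell((1-\epsilon)\Theta_-)\bigr). \]
Hence $2t+C_{\alpha,\ell}t_*>(1-\epsilon)\Theta_-$.

2. Combine item~1 with $\Theta_+\le6\Theta_-$ and $\tm(1/4)\ge t_*/100$.

3. Let $R=I$, and write $\lambda$ for the common value of the $\lambda_r$. Each coordinate is reversible, with gap $\lambda$ and a bounded transition density at time $1$. Its $\chi^2$ distance from equilibrium is therefore at most $C_{\mu,\sigma}\e^{-2\lambda t}$ for $t\ge1$. By independence, $4\Delta(t)^2\le(1+C_{\mu,\sigma}\e^{-2\lambda t})^d-1$, so $\tm(\alpha)\le(\log d)/(2\lambda)+O(1)$. Since $\Theta_-\sim(\log d)/\lambda$, the first claim follows from item~1.

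For the second claim, fix $\epsilon$ and a large $L$. Let $\Lambda=\mu^2/\sigma^2+\pi^2\sigma^2/6$ and $t=(1-\epsilon)L^2/\Lambda$. The common values $b,n$ of $b_r,n_r$ then satisfy $b^2+\pi^2n^2/6=(1-\epsilon)L^2$. Take
\[ u_r=\sqrt{1-\delta^2}\,e_0+\delta e_r,\qquad\delta=L/\sqrt{2\log d}, \]
with $e_0,\ldots,e_d$ orthonormal. As $d\to\infty$, $\Lambda\Theta_+$ tends to $\E(|\langle e_0,g\rangle|+L)^2\in[L^2,(L+1)^2]$. Write $W_r=\sqrt{1-\delta^2}\,W+\delta V_r$, with independent standard Brownian motions $W,V_1,\ldots,V_d$.

Use \eqref{taut} with $n+1$ in place of $n$, together with \eqref{energy}. With probability tending to $1$ as $L\to\infty$, there is a path $h$, depending only on $W$, such that
\[ h(0)=0,\qquad\|h'\|_{L^2}<L,\qquad\osc_1(W+b\iota-h)<1/n. \]
Condition on such a $W$ and fix $\eta>0$. By the Wiener space form of \eqref{shift}, for large $d$ the independent events $\|\delta V_r+h\|_\infty\le\eta$ each have probability at least $\frac12d^{-\|h'\|_{L^2}^2/L^2}$. So one of them occurs with probability tending to $1$. For small $\eta$ and large $d$, this implies $\tau>t$. We may therefore choose $L$ and then $d$ so large that $\P(\tau>t)>\alpha$ and $t\ge(1-2\epsilon)\Theta_+$.

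Finally, repeat each $u_r$ exactly $N$ times, which leaves $\Theta_+$ unchanged. For the constant unit vector $\omega$, we have $\langle\omega,D(t)\rangle=\sqrt{N/d}\,\sum_{r\le d}D_r(t)$, which tends to infinity with $N$ on $\{\tau>t\}$. By Lemma~\ref{l:test}, $\Delta(t)>\alpha$ for large $N$. Thus $\tm(\alpha)\ge(1-2\epsilon)\Theta_+$. Let $\epsilon\to0$ and $L\to\infty$, and use item~1.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Random Walks with Dependent Coordinates}

Consider a walk on $\prod_r\{1,\ldots,n_r\}$, with $n_r\ge2$, whose steps are independent and identically distributed in $\{-1,0,1\}^d$. A coordinate that would leave its range stays where it is. Suppose that coordinate $r$ moves up with probability $\mathsf u_r>0$ and down with probability $\mathsf d_r>0$, with any dependence between coordinates. The transition matrix is $\mathcal T_{\nn,\mathbf 1}(a)$, where $a$ is the generating function of a step.

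By Theorem~\ref{t:matrix}, its eigenvalues are $1$ and those of the matrices $T_S$ with $S\ne\emptyset$. Here $T_S$ is the transition matrix of the coordinates in $S$, killed on leaving $\prod_{r\in S}\{1,\ldots,n_r-1\}$. Survival of all these coordinates implies survival of each one, so the spectral radius of $T_S$ is at most that of $T_{\{r\}}$ for $r\in S$. The matrices $T_{\{r\}}$ are tridiagonal Toeplitz. Hence the second largest eigenvalue modulus is
\[ \max_r\Bigl(1-\mathsf u_r-\mathsf d_r+2\sqrt{\mathsf u_r\mathsf d_r}\cos\frac\pi{n_r}\Bigr). \]
The value that follows from \cite{EGJP} for independent coordinates is thus valid under any dependence.

\subsection{Portfolios of Correlated Assets}

As in \cite{EGJP}, interpret $X(t)$ as a portfolio and $f(X(t))$ as the wealth of its owner. The mixing time is the time needed for the law of every such payoff to be close to its steady-state law, from every initial portfolio. Suppose that all assets have the same drift and variance, with gap $\lambda$. Since $w^2\le\E\max_rZ_r^2\le2(w^2+1)$ and $1/\lambda\le4t_*$, Theorem~\ref{t:main} becomes
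\begin{equation}\label{ident}
\tm(1/4)\asymp t_*+\frac{w^2}\lambda,
\end{equation}
where $\asymp$ denotes equality up to universal factors. In particular:
\begin{itemize}
\item With one market factor, $R_{rl}=\rho\in[0,1]$ for $r\ne l$, we get $\tm(1/4)\asymp t_*+(1-\rho)(\log d)/\lambda$. The spectral gap is $\lambda$ for every $\rho<1$.
\item If the shocks have rank $k$, then $w^2\le k$, and $\tm(1/4)\le C(t_*+k/\lambda)$ for any number of assets.
\item Increasing the correlations cannot increase $w$, by the Sudakov--Fernique comparison. So it cannot slow mixing by more than a universal factor.
\end{itemize}
For unequal assets, $\Theta_\pm$ can be estimated by sampling the vector $Z$, with no discretization of the cube.

\begin{remark}[\textbf{Exact Sampling}]
Coupling from the past \cite{PW} produces an exact sample of $\mathsf p$ from a time horizon with the same law as $\tau$. By Theorems~\ref{t:upper} and~\ref{t:main}, $\P(\tau>C\tm(1/4))\le1/4$ with a universal $C$. No factor $\log d$ is lost with respect to the mixing time.
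\end{remark}

\section{Conclusions and Perspectives}\label{sec:conc}

For constant-coefficient Brownian assets reflected in a cube, the effect of correlation on convergence has two parts:
\begin{itemize}
\item for nonsingular $R$, the spectrum is real and the gap is the same as for independent assets;
\item for every $R$, the mixing time is determined up to universal constants by $t_*$ and one Gaussian maximum.
\end{itemize}
The following questions are not answered here.
\begin{enumerate}
\item When $\Theta_-/t_*\to\infty$, the bounds \eqref{main} leave a factor of at most $12$, and both ends are attained. We do not identify the exact constant for a general sequence of correlation matrices, or decide when cutoff occurs.
\item Models of top incomes require unbounded assets or state-dependent coefficients \cite{GLLM}. Lemmas~\ref{l:test} and~\ref{l:fact} do not use constant coefficients, but Theorems~\ref{t:half} and~\ref{t:upper} do.
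\item We do not know which quantity should replace the Gaussian maximum in the mixing time of the lattice walks of Section~\ref{sec:app}.
\end{enumerate}

\end{document}
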